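# Overcharged Modes: Sharp Coverage Guarantees for Coulomb GANs via Ionization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Coulomb GAN, generated samples repel each other, so a mode of the data should be unable to hold more than its share of them. We ask how much generator mass a mode can hold at a local Nash equilibrium. For the low-dimensional Plummer kernel with exponent $d$, we prove that the overcharge is at most a constant times $2^{d/2}/(d+2)$, whatever the target, the kernel width and the data dimension $m$. We construct equilibria which show that this order is exact for $m\ge d^2$. For $d=3$, the exponent used in practice, and $m\ge 9$, an isolated mode holds at most $2^{5/2}$ times its own weight. The Gaussian kernel admits no dimension-free bound: a mode whose weight is exponentially small in $m$ can capture the whole generator.

## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) can settle in local Nash equilibria that ignore large parts of the target distribution. Unterthiner et al. (2018) proposed Coulomb GANs as a remedy. Real and generated samples carry opposite charges and interact through the kernel $(\epsilon^2+|z|^2)^{-d/2}$ on $\mathbb R^m$. A mode that has collected too many generated samples is expected to expel the surplus, and their Theorem 2 states that the only local Nash equilibrium is the optimal one.

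The electrostatic intuition belongs to the exponent $d=m-2$. For numerical reasons, however, Coulomb GANs use a much smaller exponent, such as $d=3$ for images with thousands of pixels. This raises three questions. First (I), by what factor can a mode be overcharged? In atomic physics, this is the question of how many electrons a nucleus can bind. Second (II), is that factor governed by $d$ or by $m$? Third (III), is it smaller for the Plummer kernel than for the Gaussian kernel?

In this paper we answer all three. In high dimension the largest factor has exact order $2^{d/2}/(d+2)$. It is therefore independent of $m$, whereas for the Gaussian kernel it grows at least exponentially with $m$. In particular, the uniqueness statement above fails for large $d$, but a quantitative substitute holds for every $d$.

The next section turns the equilibrium condition into inequalities between positive potentials and states the results. Section 3 specializes them to the kernel used in practice. The proofs of the theorems are in the Appendix.

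**Related Work.** The Coulomb GAN energy is a squared maximum mean discrepancy, whose gradient flow was studied by Arbel et al. (2019). For Coulomb, Riesz and energy kernels, convergence and rigidity of critical points are known under various hypotheses (Boufadène & Vialard, 2025; Chizat et al., 2026; Rosenzweig et al., 2026). Logarajah et al. (2026) study spurious stationary points when the particle weights are also trained.

The closest work on GANs is by Becker et al. (2022). For the Gaussian kernel, they find stable configurations of boundedly many indivisible particles with excess mass around a data point. Our equilibria must also be stable against splitting a particle. We know of no earlier bound on the excess mass that holds at all equilibria.

Our upper bound starts from the weighting argument in Lieb's (1984) bound on the ionization of molecules; see Nam (2012) for a refinement for atoms. The nearest estimate in potential theory is the weak maximum principle (Landkof, 1972, Theorem 1.5), with the mass bound that Zorii (2023) derives from it. For the singular analogue $|z|^{-d-2}$ of our test kernels, these give the factor $2^{d+2}$. We obtain its square root by positive definiteness, and gain a further factor $d$ from the full Hessian of the potential.

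Our examples use the twisted states of a ring of oscillators (Wiley et al., 2006) and the standard tensor power trick. Gorham & Mackey (2017) found a different advantage of Plummer-type kernels over Gaussian ones, for Stein discrepancies.

## 2 Overcharged Modes

### 2.1 General Considerations on Equilibria

Let $0<d\le m-2$ and $\epsilon>0$, and put
$$\alpha=1+d/2,\qquad Q(z)=\epsilon^2+|z|^2,\qquad k(z)=Q(z)^{-d/2}.$$
We write $|\mu|$ for the mass of a measure, and $c,C$ for positive absolute constants.

The target $p_y$ is any probability measure on $\mathbb R^m$. The model $p_x$ is the law of $G(Z)$ for an atomless latent variable $Z$. The **potential** and the **energy** are
$$\Phi=k*(p_y-p_x),\qquad F=\tfrac12\int\Phi\,\mathrm d(p_y-p_x).$$

As in the original analysis, we work in function space. The discriminator's loss is convex with minimizer $D=\Phi$. A **local Nash equilibrium** is therefore a generator $G$ that locally maximizes $G'\mapsto \mathbb E\,\Phi(G'(Z))$ in the supremum distance, with $\Phi$ frozen at the potential of $G$.

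Generators are measurable maps, so that every distribution can be reached. Our upper bounds also hold if only continuous generators are admitted.

### 2.2 From Equilibria to Positive Kernels

For a symmetric matrix $0\preceq B\preceq I$, define the **test kernel**
$$h_B(z)=(\epsilon^2+z^\top Bz)\,Q(z)^{-\alpha-1}>0 .$$

**Lemma 1.** *At a local Nash equilibrium, whenever $\operatorname{tr}(I-B)=2\alpha$,*
$$h_B*p_x\le h_B*p_y\quad\text{on }\operatorname{supp}p_x. \tag{1}$$

*Proof.* Suppose $e^\top\nabla^2\Phi(x)e>0$ at some $x\in\operatorname{supp}p_x$. Let $\chi\ge0$ be a continuous bump supported close to $x$, with $\chi(x)>0$. For small $t$, one of the generators $G\pm t\chi(G)e$ is strictly better than $G$. Hence $\nabla^2\Phi\preceq0$ on the support.

Since $\nabla^2k=-dQ^{-\alpha}I+2\alpha d\,Q^{-\alpha-1}zz^\top$, we have $-\operatorname{tr}[(I-B)\nabla^2k]=2\alpha d\,h_B$. This gives (1). ∎

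Such matrices $B$ exist exactly when $d\le m-2$.

### 2.3 Modes as Ions

Let $S^R$ be the closed $R$-neighborhood of a set $S$. The first theorem bounds the generator mass in any region by the data mass around it.

**Theorem 1 (Maximal overcharge).** *Consider any local Nash equilibrium for any target. Let $S$ be a Borel set of diameter at most $\ell$, let $R\ge\ell$, and put*
$$\delta=\Big(\frac{\epsilon^2+\ell^2}{\epsilon^2+R^2}\Big)^{\alpha}.$$

*(a) For all $m\ge d+2$,*
$$p_x(S)\le C\,\frac{2^\alpha}{\alpha}\,p_y(S^R)+4\alpha\delta .$$

*(b) If $m\ge d+6$, then also*
$$p_x(S)\le 2^\alpha\,p_y(S^R)+\delta .$$

*Proof.* See Sections A.1–A.4. ∎

The two factors have a geometric meaning. Spread generated samples over a large sphere around a data point. In high dimension they are $\sqrt2$ times farther from each other than from the center. For isotropic $B$, inequality (1) therefore tolerates an overcharge of about $2^\alpha$. But such a shell is unstable in the radial direction. Part (a) shows that, in any geometry, removing this instability costs a factor of order $\alpha$.

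### 2.4 Choice of Kernel

Call a weight $w\in(0,1]$ **capturing** for a kernel if there are a ball $S$, a probability measure $\nu$ on $S$ and a radius $R_0$ with the following property. For every probability measure $\nu'$ with $\nu'(S^{R_0})=0$, the target
$$p_y=w\nu+(1-w)\nu'$$
has a local Nash equilibrium with $p_x(S)=1$. Thus one mode of weight $w$ holds the whole generator, and all other data are dropped.

Theorem 1 bounds capturing weights from below, uniformly in $m$. For the Gaussian kernel this is impossible.

**Theorem 2 (Gaussian kernel).** *For all sufficiently large $m$, the Gaussian kernel on $\mathbb R^m$, with any bandwidth, has a capturing weight $w\le e^{-cm}$.*

*Proof.* See Section A.6. ∎

### 2.5 Optimality of the Bound

**Theorem 3 (Matching equilibria).** *There is $d_0$ such that for all $d\ge d_0$, $m\ge d^2$ and $\epsilon>0$, the Plummer kernel has a capturing weight $w\le5\alpha2^{-\alpha}$.*

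*Proof.* See Section A.7. ∎

The equilibria in Theorems 2 and 3 are also local minima of the energy $F$ in the supremum distance on generators. So they persist even if the generator anticipates the discriminator's response.

**Corollary (Exact order).** *Let $w^*(m,d)$ be the infimum of the capturing weights of the Plummer kernel. For all $d>0$ and $m\ge\max(d+2,d^2)$,*
$$c\,(d+2)\,2^{-d/2}\le w^*(m,d)\le C\,(d+2)\,2^{-d/2}.$$

*Proof.* For the lower bound, move $\nu'$ to infinity and let $R\to\infty$ in Theorem 1(a). The upper bound is Theorem 3 for $d\ge d_0$. For $d<d_0$ it holds because $w=1$ is capturing. ∎

## 3 Coverage in Practice

The experiments of Unterthiner et al. use $d=3$. For every $m\ge9$, Theorem 1(b) gives
$$p_x(S)\le5.66\,p_y(S^R)+\delta,$$
and $\delta\le 10^{-5}$ once $R\ge10\sqrt{\ell^2+\epsilon^2}$.

Suppose that the target has finitely many bounded modes, and that the generator lives within bounded distance of some of them. Summing the inequality over these modes shows that, in the limit of large separation, they carry at least $2^{-5/2}>17.6\%$ of the data. This figure does not depend on the number of modes, their shapes or the image resolution.

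The guarantee concerns the total weight of the modes that are kept. It does not protect any particular mode. Like the original theory, it applies in function space and does not cover equilibria caused by limited network capacity.

## 4 Conclusion

Repulsion between generated samples limits mode collapse without always preventing it. In high dimension, the lightest mode that can capture a Coulomb GAN has weight of order $(d+2)2^{-d/2}$. The exponent was originally lowered for numerical stability, and lowering it also improves worst-case coverage exponentially.

We have not determined the leading constant, or the exact value of $w^*(m,3)$, which lies in $[2^{-5/2},1]$ for $m\ge9$. Our examples need $d$ to be large, use targets with structure at the scale $\epsilon$, and have a model distribution with disconnected support.

## A Appendix

In Sections A.1–A.3, $\mu$ and $\nu$ are nonzero finite positive measures with compact support.

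### A.1 Sharing the Generator Among the Data Points

Let $h(x,y)>0$ be continuous, and suppose that on $\operatorname{supp}\mu$
$$\int h(x,x')\,\mathrm d\mu(x')\le a(x):=\int h(x,y)\,\mathrm d\nu(y).$$
Following Lieb, we divide by the attracting potential. Define
$$\mathrm d\sigma_y(x)=\frac{h(x,y)}{a(x)}\,\mathrm d\mu(x),\qquad V_y(x)=\int\frac{h(x,x')}{h(x,y)}\,\mathrm d\sigma_y(x').$$
Fubini's theorem gives
$$\int|\sigma_y|\,\mathrm d\nu(y)=|\mu|,\qquad \iint V_y\,\mathrm d\sigma_y\,\mathrm d\nu(y)=\iint\frac{h(x,x')}{a(x)}\,\mathrm d\mu\,\mathrm d\mu\le|\mu|. \tag{2}$$

When considering a single $y$, we translate it to the origin and write
$$q=Q(x),\quad q'=Q(x'),\quad\bar q=\frac{q+q'}2,\quad\Delta=\frac{|q-q'|}{q+q'},\quad u=\frac{\epsilon^2+2x\cdot x'}{q+q'} .$$
Then $|u|<1$, $(1-u)^{-\alpha}\ge e^{\alpha u}$, and
$$Q(x-x')=2\bar q(1-u)\le4\bar q,\qquad \max(q,q')=\bar q(1+\Delta),\qquad qq'=\bar q^2(1-\Delta^2). \tag{3}$$

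Since $1/(q+q')=\int_0^\infty e^{-\lambda q}e^{-\lambda q'}\mathrm d\lambda$, the kernels $u$ and $x\cdot x'/\bar q$ are positive semidefinite. For independent, identically distributed $x,x'$,
$$\mathbb Eu=\int_0^\infty\Big(\epsilon^2(\mathbb Ee^{-\lambda q})^2+2\,|\mathbb E\,e^{-\lambda q}x|^2\Big)\mathrm d\lambda\ge0. \tag{4}$$

### A.2 Isotropic Test Kernels

Take $B=\eta I$ with $\eta=1-2\alpha/m$. Then $h_B=\psi(Q)$, where $\psi(q)=q^{-\alpha}(\eta+(1-\eta)\epsilon^2/q)$.

**Proposition 1.** *Suppose $h_{\eta I}*\mu\le h_{\eta I}*\nu$ on $\operatorname{supp}\mu$. Then $|\mu|/|\nu|$ is at most*

1. *$2^\alpha$, if $m\ge d+6$;*
2. *$2^{\alpha+3}$, in all cases;*
3. *$C2^\alpha/\alpha$, if $m\le4\alpha$.*

*Proof.* It suffices to show
$$\mathbb E\,\frac{\psi(Q(x-x'))}{\psi(q)}\ge\frac1M \tag{5}$$
for all bounded i.i.d. $x,x'$, where $M$ is the claimed bound. Indeed, Cauchy–Schwarz and (2) then give $|\mu|^2/|\nu|\le\int|\sigma_y|^2\mathrm d\nu\le M|\mu|$.

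*Case 1.* Here $\psi(q)$ is proportional to $q^{-\alpha}(1+\gamma/q)$, with $\gamma=2\alpha\epsilon^2/(m-2\alpha)\le\alpha\epsilon^2/2$. The function $f=1/\psi$ is convex, because with $\theta=\gamma/(q+\gamma)$,
$$q^2f''/f=(\alpha+\theta)(\alpha+\theta-1)-\theta(1-\theta)\ge0 .$$
After symmetrizing in $x,x'$, the integrand in (5) is therefore at least
$$\frac{\psi(Q(x-x'))}{\psi(\bar q)}\ge2^{-\alpha}(1-u)^{-\alpha}e^{-\gamma/\bar q}\ge2^{-\alpha}e^{\alpha x\cdot x'/\bar q}.$$
Jensen's inequality and positive semidefiniteness give (5).

*Case 2.* The function $q^\alpha\psi(q)$ is nonincreasing and $q^{\alpha+1}\psi(q)$ is nondecreasing. By (3), the symmetrized integrand is at least
$$\frac{\psi(Q(x-x'))}{2\psi(\max(q,q'))}\ge\frac18\Big(\frac{\max(q,q')}{Q(x-x')}\Big)^\alpha\ge2^{-\alpha-3}e^{\alpha(u+\Delta/2)} .$$
By Jensen's inequality, $Y:=\mathbb Ee^{\alpha(u+\Delta/2)}\ge e^{\alpha\mathbb E\Delta/2}\ge1$.

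*Case 3.* We show $Y\ge c\alpha$. This is clear if $\mathbb E\Delta\ge1/6$. Otherwise, Markov's inequality gives a point $x_0$ for which $T=\{x:\Delta(x_0,x)\le1/3\}$ has probability at least $1/2$. On $T$ we have $q_0/2\le q\le2q_0$, where $q_0=Q(x_0)$.

Let $\mathbb E_T$ condition both points on $T$. All powers of $u$ are positive semidefinite, so $Y\ge\frac14\mathbb E_Te^{\alpha u}\ge\frac{\alpha^2}8\mathbb E_Tu^2$. With $\hat x=(\epsilon,\sqrt2x)\in\mathbb R^{m+1}$,
$$\mathbb E_Tu^2\ge\frac{\|\mathbb E_T\hat x\hat x^\top\|_F^2}{16q_0^2}\ge\frac{(\mathbb E_T|\hat x|^2)^2}{16q_0^2(m+1)}\ge\frac1{64(m+1)} .$$
Since $m\le4\alpha$, the claim follows. ∎

### A.3 Adapted Test Kernels

**Proposition 2.** *Let $\alpha$ exceed a sufficiently large absolute constant. Suppose that*
$$(h_B+h_I/\alpha)*\mu\le(h_B+h_I/\alpha)*\nu\quad\text{on }\operatorname{supp}\mu$$
*for all $0\preceq B\preceq I$ with $\operatorname{tr}(I-B)\le2\alpha$. Then $|\mu|\le C2^\alpha|\nu|/\alpha$.*

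We first choose $B$ at each point so as to discount the main directions from which that point is repelled. This gains a factor $\alpha$ for all pairs of points outside certain exceptional sets. A density increment argument then shows that these sets are small.

*Proof.* **Step 1: Choice of $B$.** Put $n=\alpha/500$. For $x\in\operatorname{supp}\mu$, with $z=x'-x$, let
$$\Sigma_x=\int Q(z)^{-\alpha-1}zz^\top\mathrm d\mu(x'),\qquad e_x=\epsilon^2\int Q(z)^{-\alpha-1}\mathrm d\mu(x')>0 .$$
Let $\tau_x>0$ solve $e_x/\tau+\operatorname{tr}[\Sigma_x(\tau I+\Sigma_x)^{-1}]=n$. The left side decreases strictly from $\infty$ to $0$, so $\tau_x$ is unique and continuous in $x$. As in ridge regression, set $B_x=\tau_x(\tau_xI+\Sigma_x)^{-1}$. Then
$$\operatorname{tr}(I-B_x)\le n,\qquad (h_{B_x}*\mu)(x)=n\tau_x,\qquad B_x\Sigma_xB_x\preceq\tau_xB_x. \tag{6}$$

We apply Section A.1 to
$$h(x,y)=s_x(y-x)\,Q(y-x)^{-\alpha},\qquad s_x(z)=\frac1\alpha+\frac{\epsilon^2+z^\top B_xz}{Q(z)}\in\Big[\frac1\alpha,2\Big].$$
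By the hypothesis and (6), $n\tau_x\le a(x)$.

**Step 2: Reduction to one data point.** By (2), some $y$ satisfies $\int(2-V_y)\,\mathrm d\sigma_y\ge|\mu|/|\nu|$. Translate it to the origin, and let $\sigma$ be the restriction of $\sigma_y$ to $X=\{x\in\operatorname{supp}\mu:V_y(x)\le2\}$. Then $|\sigma|\ge|\mu|/(2|\nu|)$, so it suffices to prove $|\sigma|\le C2^\alpha/\alpha$.

For $x\in X$ write
$$g(x)=\frac{h(x,0)}{a(x)},\qquad v=B_xx,\qquad t=x\cdot v,\qquad W(x,x')=\Big(\frac q{Q(x-x')}\Big)^\alpha,$$
and
$$\xi=\alpha s_x(x)=1+\frac{\alpha\epsilon^2}q+\frac{\alpha t}q\in[1,2\alpha].$$
The bound $V_y(x)\le2$ implies
$$\int W(x,x')\,\mathrm d\sigma(x')\le4\alpha. \tag{7}$$

Define
$$\kappa_0(x,x')=\min\Big\{1,\ \frac1\xi\Big[s_x(x'-x)+\frac{n\,((x-x')\cdot v)^2}{t\,Q(x-x')}\Big]\Big\}\ge\frac1{2\alpha^2},$$
omitting the second summand if $t=0$. By (6), the integral of the square bracket against $Q(x-x')^{-\alpha}\mathrm d\mu(x')$ is at most $a(x)+n\tau_x\le2a(x)$. Also, as measures in $x'$,
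$$\frac{g(x)}{g(x')}\,\frac{W}{\xi}\,\mathrm d\sigma\le\frac{Q(x-x')^{-\alpha}}{\alpha\,a(x)}\,\mathrm d\mu .$$
Together with (7), this gives
$$\int\Gamma(x,x')\,\mathrm d\sigma(x')\le\frac6\alpha,\qquad\text{where }\ \Gamma=\Big(\frac{g(x)}{g(x')}\kappa_0+\frac1{\alpha^2}\Big)W. \tag{8}$$

Call $x,x'$ *comparable* if $\Delta\le\alpha^{-1/2}$. In that case $q/2\le q'\le2q$. Put $\kappa=\kappa_0$ for comparable pairs and $\kappa=1$ for the others. Then
$$\tfrac12\big(\Gamma(x,x')+\Gamma(x',x)\big)\ge2^{-\alpha-1}e^{\alpha u}\sqrt{\kappa(x,x')\kappa(x',x)} . \tag{9}$$
For comparable pairs, apply the arithmetic–geometric mean inequality to the first summands of $\Gamma$, and use (3) with $(1-\Delta^2)^{\alpha/2}\ge1/2$. For other pairs, keep the larger second summand and use $(1+\Delta)^\alpha\ge\alpha^2$, valid for large $\alpha$.

**Step 3: An extremal subset.** For Borel $T\subset X$ with $\sigma(T)>0$, let $L(T)\in[0,\alpha]$ be the value of $\alpha\mathbb Eu$ under the normalized restriction of $\sigma$ to $T$. Choose $X_0$ for which $\sigma(T)e^{L(T)/2}$ is at least half its supremum. Let $\pi$ be the normalized restriction to $X_0$, and put $L=L(X_0)$. Then
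$$|\sigma|\le2\sigma(X_0)e^{L/2},\qquad \pi(T)\le2e^{(L-L(T))/2}\quad\text{for }T\subset X_0. \tag{10}$$

Fix $x\in X_0$, and let $N\subset X_0$ be the set of points comparable to $x$. On $N$ we have $q'\le2q$. By (4), a subset of $N$ of positive measure has $L(T)\ge\alpha\epsilon^2/(4q)$. If moreover $x'\cdot e\ge r\ge0$ on $T$ for a unit vector $e$, then $L(T)\ge\alpha r^2/(2q)$. Hence
$$\pi(N)\le2e^{L/2-\alpha\epsilon^2/(8q)},\qquad\pi(N\cap\{x'\cdot e\ge r\})\le2e^{L/2-\alpha r^2/(4q)}. \tag{11}$$

**Step 4: The exceptional sets.** Let $P$ be the orthogonal projection onto the span of $x$ and the eigenvectors of $B_x$ with eigenvalue below $1/2$. By (6), its rank is at most $2n+1$. Put
$$E_1=\{x'\in N:|Px'|^2>q'/2\}.$$
The unit sphere of the range of $P$ has a $\frac12$-net with at most $5^{2n+1}\le5e^{\alpha/128}$ points. Each $x'\in E_1$ satisfies $x'\cdot e\ge|Px'|/2\ge\sqrt q/4$ for some net point $e$. So (11) gives
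$$\pi(E_1)\le10e^{L/2-\alpha/128}.$$

For $x'\in N\setminus E_1$ and $z=x'-x$, we have $Q(z)\le6q'$ and
$$\epsilon^2+z^\top B_xz\ge\tfrac12\big(\epsilon^2+|x'-Px'|^2\big)\ge q'/4 .$$
Thus $\kappa\ge1/(24\xi)$ on $N\setminus E_1$.

Next we define a set $E_2\subset N$ such that $\pi(E_2)\le2e^{L/2-\xi/48}$, and $\kappa\ge c$ on $N\setminus(E_1\cup E_2)$.

- If $\xi\le3$, take $E_2=\emptyset$.
- If $\xi>3$ and $\alpha\epsilon^2/q\ge\xi/3$, take $E_2=N$ and use the first bound in (11).
- In the remaining case $\alpha t/q\ge\xi/3$. Take $E_2=\{x'\in N:x'\cdot v\ge t/2\}$. Since $|v|^2\le t$, the second bound in (11) applies with $r=\sqrt t/2$. On $N\setminus E_2$ we have $(x-x')\cdot v\ge t/2$ and $Q(x-x')\le6q$, so $\kappa\ge\min\{1,nt/(24q\xi)\}\ge1/36000$.

In all cases, for $x'\in X_0$,
$$\log(1/\kappa(x,x'))\le C+2\cdot\mathbf 1_{E_1}\log\alpha+\mathbf 1_{E_2}\log\xi .$$
For $b\ge1$ we have $\min\{1,10e^{L/2-b/128}\}\log b\le\log(1+L)+C$, as one sees by separating $b\le128L$ from $b>128L$. Using this with $b=\alpha$ and $b=\xi$ gives
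$$\int\log(1/\kappa(x,x'))\,\mathrm d\pi(x')\le C+3\log(1+L)\qquad\text{for every }x\in X_0. \tag{12}$$

**Step 5: Conclusion.** Average (8) over $x\sim\pi$. Then use (9), Jensen's inequality under $\pi\otimes\pi$, (12) and (10):
$$\frac6\alpha\ \ge\ \sigma(X_0)\,2^{-\alpha-1}e^{L+\mathbb E\log\kappa}\ \ge\ c\,2^{-\alpha}\sigma(X_0)\frac{e^L}{(1+L)^3}\ \ge\ c\,2^{-\alpha}|\sigma| .\qquad∎$$

### A.4 Proof of Theorem 1

Let $\mu=p_x|_S$ and $\nu=p_y|_{S^R}$. We may assume that $|\mu|$ exceeds the error term in the claim. A point of $\operatorname{supp}\mu$ is within distance $\ell$ of all of $S$, and at distance at least $R$ from the complement of $S^R$.

First take $h=h_{\eta I}$. On $\operatorname{supp}\mu$, Lemma 1 gives
$$h*\mu\le h*\nu+\psi(\epsilon^2+R^2)\le h*\nu+\delta\,\psi(\epsilon^2+\ell^2)\le h*\nu+\frac\delta{|\mu|}\,h*\mu .$$
So Proposition 1 applies to $(1-\delta/|\mu|)\mu$ and $\nu$. This proves (b). It also proves (a) when $\alpha$ is bounded or $m\le4\alpha$.

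Now let $\alpha$ be large and $m>4\alpha$. Suppose $0\preceq B\preceq I$ and $\operatorname{tr}(I-B)\le2\alpha$. Then $\theta=(m-2\alpha)/\operatorname{tr}B$ lies in $[\frac12,1]$, and Lemma 1 applies to $\theta B$. Since $h_B/2\le h_{\theta B}\le h_B$, we get $h_B*p_x\le2h_B*p_y$ on $\operatorname{supp}p_x$. This includes $B=I$.

The kernel $h=h_B+h_I/\alpha$ lies between $Q^{-\alpha}/\alpha$ and $2Q^{-\alpha}$. Hence on $\operatorname{supp}\mu$,
$$h*\mu\le2h*\nu+4(\epsilon^2+R^2)^{-\alpha}\le2h*\nu+\frac{4\alpha\delta}{|\mu|}\,h*\mu .$$
Proposition 2, applied to $(1-4\alpha\delta/|\mu|)\mu$ and $2\nu$, proves (a). ∎

### A.5 Construction of an Overcharged Cluster

Multiplying model and target by the same constant does not affect the equilibrium condition, so we normalize masses only at the end. The next lemma holds for both kernels.

**Lemma 2.** *Fix the target, finitely many disjoint compact sets $K$ ("cells"), and a positive model mass for each cell. Among models with these masses, $F$ has a minimizer. In each cell, the minimizer is supported where its potential $\Phi$ attains $\max_K\Phi$. If*
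$$\operatorname{gap}_K\Phi:=\max_K\Phi-\max_{\partial K}\Phi>0\quad\text{for every cell},$$
*then it is a local Nash equilibrium and a local minimum of $F$.*

*Proof.* A minimizer $\mu$ exists by weak compactness. Differentiating $F$ toward any competitor $\mu'$ gives $\int\Phi\,\mathrm d\mu'\le\int\Phi\,\mathrm d\mu$, which is the statement about the support.

If all gaps are positive, the support has positive distance from the cell boundaries. A uniformly small change of the generator then keeps every sample in its cell. It can therefore neither increase $\mathbb E\Phi(G(Z))$ nor decrease $F$. ∎

**Lemma 3.** *There are $\beta>0$, $\lambda\in(0,1)$, a finitely supported probability measure $\nu_1$ on $\mathbb R^4$ and disjoint closed balls $K_1,\dots,K_N$ with the following property. With $k_G(z)=e^{-\beta|z|^2}$ and $f_i=\max_{K_i}k_G*\nu_1$, for every $i$,*
$$\max_{\partial K_i}k_G*\nu_1\le\lambda f_i,\qquad\frac1N\sum_{j=1}^N\ \max_{x\in K_i,\,x'\in K_j}k_G(x-x')\le\lambda f_i .$$

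*Proof.* Identify $\mathbb R^4$ with $\{x\in\mathbb R^5:\sum x_j=0\}$, and let $\Lambda=A_4$ be its lattice of integer points. The shortest nonzero vectors of the dual lattice are $\pm\xi_j$, where $\xi_j=e_j-\frac15(1,\dots,1)$ has squared length $4/5$.

Put $\tau=e^{-4\pi^2/(5\beta)}$. As $\beta\to0$, Poisson summation gives, uniformly with two derivatives,
$$\Theta(x):=\sum_{y\in\Lambda}k_G(x-y)=c_\beta\Big(1+2\tau\sum_{j=1}^5\cos(2\pi\xi_j\cdot x)+o(\tau)\Big),\qquad c_\beta>0 .$$

Coordinate permutations fix $\xi_1$ modulo $\Lambda$, and no nonzero vector of $\mathbb R^4$ is fixed by all of them. Hence $\nabla\Theta(\xi_1)=0$. Moreover $\xi_j\cdot\xi_1\equiv-\frac15 \pmod 1$ for all $j$, and $\theta:=\cos(2\pi/5)\in(0,1)$. So the Hessian at $\xi_1$ is negative definite for small $\beta$.

By symmetry, every point of $X=(\xi_1+\Lambda)\cup(-\xi_1+\Lambda)$ is a strict local maximum of $\Theta$. For $x\in X$,
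$$\Theta(x)=c_\beta\big(1+10\tau\theta+o(\tau)\big),$$
whereas
$$\frac12\sum_{x'\in X}k_G(x-x')=\frac{\Theta(0)+\Theta(2\xi_1)}2=c_\beta\big(1+10\tau\theta^2+o(\tau)\big).$$

Fix $\beta$ so small that the second quantity is below the first. Then fix a small $r>0$ such that the $r$-balls around the points of $X$ are disjoint, $\Theta<\Theta(\xi_1)$ on their boundaries, and
$$\frac12\sum_{x'\in X}e^{-\beta(|x-x'|-2r)_+^2}<\Theta(\xi_1)\qquad\text{for }x\in X .$$

Take the $N$ balls whose centers have norm at most $T$. Let $\nu_1$ be uniform on the $N'$ points of $\Lambda$ of norm at most $T+\sqrt T$. As $T\to\infty$, we have $N/N'\to2$, and $N'k_G*\nu_1-\Theta\to0$ uniformly on these balls. Both inequalities follow for large $T$ and some $\lambda<1$. ∎

**Tensor powers.** For $m\ge4j$, let $\nu_j=\nu_1^{\otimes j}\otimes\delta_0$ on $\mathbb R^{4j}\times\mathbb R^{m-4j}$. Take the cells
$$K=K_{i_1}\times\dots\times K_{i_j}\times\{z:e^{-\beta|z|^2}\ge\lambda\},$$
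omitting the last factor if $m=4j$. Put $f_K=f_{i_1}\cdots f_{i_j}$.

The Gaussian kernel factorizes. Thus $k_G*\nu_j$ has maximum $f_K$ on $K$ and is at most $\lambda f_K$ on $\partial K$. If a probability measure $\mu$ is divided equally among the cells, in any way inside each of them, then $0\le k_G*\mu\le\lambda^jf_K$ on $K$. For every such $\mu$, therefore,
$$\operatorname{gap}_K\big[k_G*(\nu_j-M\mu)\big]\ge\frac{1-\lambda}2f_K\qquad\text{whenever }0<M\le\frac{1-\lambda}{2\lambda^{j}}. \tag{13}$$

### A.6 Proof of Theorem 2

By scaling, we may use the bandwidth of Lemma 3. Take $j=\lfloor m/4\rfloor$ and $M=(1-\lambda)/(2\lambda^j)$. For large $m$, we have $M\ge e^{cm}$.

Use the target $\nu_j+(M-1)\nu'$, and divide the model mass $M$ equally among the cells. If $\nu'$ is far enough away, its potential on the cells is too small to close the gaps in (13). By Lemma 2, the weight $w=1/M$ is capturing. ∎

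### A.7 Proof of Theorem 3

The mode has three concentric parts: a tiny overcharged cluster at the origin, a sphere of data of radius $\alpha^{-1/2}$, and a heavy shell of generated samples of radius $1$. The cluster acts as a repelling point charge, which stabilizes the shell radially.

Rescaling space changes $\epsilon$ and multiplies $k$ by a constant. So for given $d$ and $m$ it suffices to treat one sufficiently small $\epsilon$.

**Step 1: The cluster.** Fix $j$ such that (13) allows $M=2$. As $d\to\infty$,
$$\epsilon^dk\big(\epsilon\sqrt{2\beta/d}\;z\big)=(1+2\beta|z|^2/d)^{-d/2}\longrightarrow k_G(z),$$
uniformly in $z$ and $m$. The numbers $f_K$ do not depend on $m$.

Shrink the cells and $\nu_j$ by the factor $\epsilon\sqrt{2\beta/d}$, and call the resulting measure $\nu^\epsilon$. The cluster now lies within $O(\epsilon)$ of the origin. For large $d$, and every probability measure $\mu$ divided equally among the shrunken cells,
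$$\operatorname{gap}_K\big[k*(\nu^\epsilon-2\mu)\big]\ge c\,\epsilon^{-d}. \tag{14}$$

**Step 2: The shell at $\epsilon=0$.** Let $\omega_v$ be the uniform probability measure on the sphere $|y|^2=v$. Expanding in the cosine of the angle between $x$ and $y$ gives, for $t=|x|^2$,
$$\Psi_v(t):=\int|x-y|^{-d}\,\mathrm d\omega_v(y)=(t+v)^{-d/2}H\Big(\frac{4tv}{(t+v)^2}\Big),$$
where $H={}_2F_1(d/4,(d+2)/4;m/2;\cdot)$.

For ${}_2F_1(a_1,a_2;a_3;\cdot)$ with $\Upsilon=a_3-a_1-a_2>2$, Gauss's summation formula yields
$$H(1)=\frac{\Gamma(a_3)\Gamma(\Upsilon)}{\Gamma(a_3-a_1)\Gamma(a_3-a_2)},\qquad\frac{H'(1)}{H(1)}=\frac{a_1a_2}{\Upsilon-1},\qquad\frac{H''(1)}{H'(1)}=\frac{(a_1+1)(a_2+1)}{\Upsilon-2}.$$
Since $(\log\Gamma)''(s)\le1/(s-1)$, we also have $\log H(1)\le a_1a_2/(\Upsilon-1)$. Hence, for large $d$ and uniformly in $m\ge d^2$, the function $H$ is bounded in $C^2[0,1]$, and $H(1)\le e^{1/8}+o(1)$.

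Put $A_v=-\frac2d\Psi_v'(1)$ and $\Lambda_v=-\Psi_v''(1)/\Psi_v'(1)$. At $t=1$, the argument of $H$ and its first two derivatives are $O(1/\alpha)$ when $v=1/\alpha$. They equal $1,0,-\frac12$ when $v=1$. Differentiation gives:

| $v$ | $A_v$ | $\Lambda_v$ |
|---|---|---|
| $0$ | $1$ | $\alpha$ |
| $1/\alpha$ | $e^{-1}+O(1/\alpha)$ | $\alpha-1+O(1/\alpha)$ |
| $1$ | $2^{-\alpha}H(1)$ | $\alpha/2+O(1/\alpha)$ |

Define
$$b=\Big(1-\frac1\alpha\Big)A_{1/\alpha},\qquad M=\frac{A_{1/\alpha}}{\alpha A_1},\qquad\varphi=\Psi_{1/\alpha}-b\,\Psi_0-M\Psi_1 .$$
Then $\varphi'(1)=0$, and
$$\varphi''(1)=\frac d2A_{1/\alpha}\Big[\Lambda_{1/\alpha}-(\alpha-1)-\frac{\Lambda_1}\alpha\Big]=\frac d2A_{1/\alpha}\Big[-\frac12+O(1/\alpha)\Big]<0$$
for large $d$. Moreover $b=e^{-1}+o(1)$ and $M\ge(e^{-9/8}-o(1))\,2^\alpha/\alpha$.

From now on $d$ and $m$ are fixed. Choose $r\in(0,\frac12)$ such that $\varphi(t)<\varphi(1)$ for $0<|t-1|\le r$. Let $K_0$ be the annulus $\{1-r\le|x|^2\le1+r\}$.

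**Step 3: Assembly.** Use the target
$$b\,\nu^\epsilon+\omega_{1/\alpha}+(M+b-1)\,\nu',$$
where $\nu'$ is a probability measure on $\{|y|\ge R\}$. Give model mass $M$ to $K_0$, and divide model mass $2b$ equally among the cluster cells. Both total masses equal $M+2b$.

Take a minimizer from Lemma 2, with potential $\Phi$. We show that all gaps are positive for small $\epsilon$ and large $R$. All limits below are as $\epsilon\to0$ and $R\to\infty$, and are uniform in $\nu'$.

On the cluster cells, the charges outside the cluster create a potential that is bounded independently of $\epsilon$. By (14), these cells have positive gaps.

For the annulus, let $\mu_0$ be the part of the minimizer in $K_0$, and put $\zeta=\mu_0-M\omega_1$. The function $\Phi_0=\Phi+k*\zeta$ is the potential obtained by replacing $\mu_0$ with $M\omega_1$. It converges to $\varphi(|x|^2)$ uniformly on $K_0$. For the term $k*\omega_1$ this is Dini's theorem, and all other charges stay away from $K_0$.

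Write $\|\zeta\|^2=\int k*\zeta\,\mathrm d\zeta$. Lemma 2 gives $\int\Phi\,\mathrm d\zeta\ge0$, and the choice of $r$ gives $\int\varphi(|x|^2)\,\mathrm d\zeta\le0$. Therefore
$$0\le\|\zeta\|^2=\int(\Phi_0-\Phi)\,\mathrm d\zeta\le\int\Phi_0\,\mathrm d\zeta\le o(1).$$
Since $\|\omega_1\|^2\le\Psi_1(1)$, the Cauchy–Schwarz inequality yields
$$\max_{K_0}\Phi\ge\int\Phi\,\mathrm d\omega_1=\varphi(1)+o(1). \tag{15}$$

To bound $\Phi$ on $\partial K_0$, let $k'$ be the Plummer kernel of a fixed width $\epsilon'>\epsilon$. The representation
$$k(z)=\frac1{\Gamma(d/2)}\int_0^\infty s^{d/2-1}e^{-s\epsilon^2}e^{-s|z|^2}\,\mathrm ds$$
shows that $k'$ and $k-k'$ are both nonnegative and positive semidefinite. Thus $|k'*\zeta|\le k'(0)^{1/2}\|\zeta\|=o(1)$, and
$$\Phi=\Phi_0-k*\zeta\le\Phi_0-k'*\zeta+M\,(k-k')*\omega_1 .$$
The set $\partial K_0$ has positive distance from the unit sphere, so the last term is $O(\epsilon'^2)$ there, uniformly in $\epsilon$. As $\epsilon'$ is arbitrary,
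$$\limsup\ \max_{\partial K_0}\Phi\le\max\{\varphi(1-r),\varphi(1+r)\}<\varphi(1).$$
With (15), this shows that $K_0$ has a positive gap too.

By Lemma 2, the minimizer is a local Nash equilibrium and a local minimum of $F$. It is supported in the ball $S$ of radius $2$. The share of the target in that ball is
$$w=\frac{1+b}{M+2b}\le\big((1+e^{-1})\,e^{9/8}+o(1)\big)\,\alpha2^{-\alpha},$$
where $o(1)$ now refers to $d\to\infty$. Since $(1+e^{-1})e^{9/8}<4.3$, we have $w\le5\alpha2^{-\alpha}$ for all large $d$. ∎
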